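\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bmf}{\bm{f}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\pt}{\partial_t}
\newcommand{\eps}{\varepsilon}
\newcommand{\les}{\leqslant}
\newcommand{\ges}{\geqslant}
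\newcommand{\hB}{\widehat{B}}
\newcommand{\LP}{L_{\mathrm{PINN}}}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{A Short Convergence Proof for the Diffusion-PINN Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Diffusion-PINN Sampler (DPS) of Shi, Yu, Xie and Zhang learns the log-densities of a diffusion with a physics-informed neural network (PINN), and its sampling error is bounded in terms of the PINN residual.
The original proof combines a weighted energy estimate with a substantial discretization theorem from the literature on generative models.
In this paper, we give a short proof of the whole guarantee, discretization included.
The main step applies the Gaussian logarithmic Sobolev inequality to a single transition of the sampler, after which the errors telescope.
This requires no stochastic calculus and no bound on the Hessians of the noised log-densities.
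The energy estimate follows from one adjoint identity.
We keep the original assumptions, sampler and residual constants, and obtain a discretization term that is linear in the dimension instead of quadratic.
\end{abstract}

\tableofcontents

\section{Introduction}

One way to sample from an unnormalized density is to reverse a diffusion that carries it to a Gaussian.
The reversal needs the scores of the intermediate distributions, and there are no data from which to learn them.
\citet{shi2024} obtain them by training a physics-informed neural network \citep[PINN;][]{raissi2019} on the equation satisfied by the intermediate log-densities.
They call the resulting algorithm the \emph{Diffusion-PINN Sampler} (DPS).

Their main result \citep[Theorem 3]{shi2024} bounds the Kullback-Leibler (KL) divergence between the target and the output of DPS in terms of the PINN residual.
Its proof has two stages.
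An energy estimate, their Theorem 2, passes from the residual to the score error.
A theorem of \citet{chen2023} then passes from the score error to the KL divergence.
Most of the difficulty lies inside this cited theorem, which compares two continuous-time processes and controls how the score varies in space.

In this paper, we prove both stages directly.
For the second, we observe that the exact reverse transition and the transition of the sampler contain the same Gaussian factor.
The gradient of their log-ratio is therefore a difference of scores.
Since the transition of the sampler is itself Gaussian, the Gaussian logarithmic Sobolev inequality bounds the error of a step by the mean square of this difference.
Orthogonality turns the mean square into a decrement of Fisher information plus the score error, and the decrements telescope.
For the first stage, we keep the energy method but apply it to a linear equation for the error, so that a single adjoint computation suffices.
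The only results we quote are the chain rule for KL divergence and the Gaussian logarithmic Sobolev inequality.

\section{Related Works}

The statements proved here are due to \citet{shi2024}, whose energy estimate extends that of \citet{deveney2023}.
Our first stage is a shorter derivation of their estimate, using the standard carr\'e du champ identity \citep{bakry2014}.

For the second stage, \citet{benton2024} and \citet{conforti2025} improve on \citet{chen2023} and reach linear dependence on the dimension, so we do not claim that rate as new.
Discrete-time analyses based on the KL chain rule appear in \citet{li2023} and \citet{reeves2025}.
The latter is closest to ours in spirit: it uses the I-MMSE relation and telescopes denoising errors.
Further recent treatments include \citet{koike2026}, through the F\"ollmer process, and \citet{wainwright2026}, through one-step bounds in terms of denoising error.
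The description of the reverse transition as a tilted Gaussian is standard, and \citet{chen2026} use the cancellation of the Gaussian factor to design rejection samplers.
The projection identity for scores goes back to \citet{stam1959} and \citet{blachman1965}.
Our bound on the initial Fisher information uses the sub-Gaussian score argument of \citet{negrea2022}.
We do not know of an earlier analysis that treats the one-step error by the logarithmic Sobolev inequality as in Lemma \ref{lem:step}, but the step is elementary and we make no claim of priority for it.

\section{Background}

\paragraph{Notations.}
We identify a probability measure with its density.
The operators $\nabla$, $\nabla\cdot$ and $\Delta$ act on the space variable.
As in the analysis of \citet{shi2024}, $\Omega\subset\bR^d$ is a closed bounded domain on which the divergence theorem holds.
We write $\|\phi\|^2_{L^2(\Omega;\nu)}:=\int_\Omega\|\phi\|^2\nu\rd\x$.

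\paragraph{Fokker Planck equation.}
Consider the forward process $\mathrm{d}\x_t=\bmf(\x_t,t)\rd t+g(t)\rd\bm{B}_t$ on $[0,T]$, with $\bmf$ continuously differentiable in $\x$.
Its marginal densities $p_t$ solve the Fokker Planck equation (FPE)
\begin{equation}\label{eq:fpe}
\pt p_t=\tfrac12g^2\Delta p_t-\nabla\cdot(\bmf p_t).
\end{equation}
Dividing by $p_t$ shows that $u_t=\log p_t$ solves the log-density FPE
\begin{equation}\label{eq:logfpe}
\pt u_t=\cL u_t:=\tfrac12g^2\Delta u_t+\tfrac12g^2\|\nabla u_t\|^2-\bmf\cdot\nabla u_t-\nabla\cdot\bmf .
\end{equation}

\paragraph{Chain rule.}
Let $p,q$ be probability measures, let $P,Q$ be Markov kernels, and write $pP:=\int P(\cdot|\y)\,p(\mathrm{d}\y)$.
The chain rule for KL divergence \citep[Chapter 2]{cover2006}, followed by marginalization, gives
\begin{equation}\label{eq:chain}
\KL(pP\|qQ)\les\KL(p\|q)+\bE_{\y\sim p}\KL\big(P(\cdot|\y)\,\|\,Q(\cdot|\y)\big).
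\end{equation}

\paragraph{Gaussian logarithmic Sobolev inequality.}
Let $q=\cN(\bm{m},\tau\bm{I}_d)$ and let $p$ be a positive $\mathcal{C}^1$ probability density. Then \citep{gross1975}
\begin{equation}\label{eq:lsi}
\KL(p\|q)\les\frac{\tau}{2}\,\bE_{\x\sim p}\Big\|\nabla\log\frac{p}{q}(\x)\Big\|^2 .
\end{equation}

\section{Diffusion-PINN Sampler}

We recall the algorithm of \citet{shi2024}.
The target is $\pi=\mu/Z$, with $\mu$ known and $Z$ unknown.
Let $\pi_t$ be the law of $\x_t$ when $\x_0\sim\pi$.
Then $u^*_t:=\log\pi_t+\log Z$ solves \eqref{eq:logfpe} with $u^*_0=\log\mu$.

\paragraph{Solving log-density FPE.}
DPS approximates $u^*$ by $u_\theta(\x,t)=(1-t/T)\log\mu(\x)+(t/T)\,\mathrm{NN}_\theta(\x,t)$.
In particular,
\begin{equation}\label{eq:init}
u_\theta(\cdot,0)=u^*_0\quad\text{on }\Omega.
\end{equation}
This is all we use about the parameterization, and we assume it throughout.
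The network is trained on the squared residual of \eqref{eq:logfpe} at collocation points.
These are drawn from an initial law $\nu_0$ and moved by the forward process, so their probability densities $\nu_t$ solve \eqref{eq:fpe}.

\paragraph{Sampling.}
The convergence result concerns the forward process with $\bmf(\x,t)=-\x/2$ and $g\equiv1$.
For $s<t$, it satisfies
\begin{equation}\label{eq:ou}
\x_t/a=\x_s+\sqrt{\tau}\,\bxi,\qquad a:=\re^{-(t-s)/2},\quad\tau:=\re^{t-s}-1,
\end{equation}
where $\bxi\sim\cN(\bm0,\bm I_d)$ is independent of $\x_s$.
Fix a grid $0=t_0<\dots<t_N=T$ with steps $h_k:=t_k-t_{k-1}$, and put $\bs_t(\x):=\nabla u_\theta(\x,t)\,\bm1\{\x\in\Omega\}$.
The exponential integrator starts from $\y_N\sim\cN(\bm0,\bm I_d)$.
From $\y_k$, it runs a unit-noise diffusion with drift $\y\mapsto\y/2+\bs_{t_k}(\y_k)$ for time $h_k$. Explicitly,
\begin{equation}\label{eq:sampler}
\y_{k-1}=\re^{h_k/2}\y_k+2(\re^{h_k/2}-1)\,\bs_{t_k}(\y_k)+\sqrt{\re^{h_k}-1}\;\bxi_k,\qquad k=N,\dots,1,
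\end{equation}
with independent standard Gaussians $\bxi_k$.
We denote the law of the output $\y_0$ by $\widehat\pi_T$.

\section{Theoretical Guarantees}

\paragraph{Notations.}
The error, the residual and the weighted PINN objective are
\[
e_t:=u_\theta(\cdot,t)-u^*_t,\qquad
r_t:=(\pt u_\theta-\cL u_\theta)(\cdot,t),\qquad
\LP(t;C):=\int_0^t\re^{C(t-s)}\|r_s\|^2_{L^2(\Omega;\nu_s)}\rd s .
\]
The six assumptions below are those of \citet{shi2024}, in the same order. We also keep their names for the constants.

\subsection{Approximation Error of PINN}

\begin{assumption}\label{as:boundary}
The error $e_t$ vanishes on $\partial\Omega$ for every $t\in[0,T]$.
\end{assumption}

\begin{assumption}\label{as:g}
There are constants with $0<m_1\les g^2(t)\les M_1$ on $[0,T]$.
\end{assumption}

\begin{assumption}\label{as:smooth}
The functions $\log\nu$, $u^*$ and $u_\theta$ belong to $\mathcal{C}^2(\Omega\times[0,T])$.
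\end{assumption}

By compactness, we may fix constants such that, on $\Omega\times[0,T]$,
\[
\begin{aligned}
|\pt\log\nu|&\les B^\nu_0, &\qquad \|\nabla\log\nu\|^2&\les B^\nu_1, &\qquad \Delta\log\nu&\les B^\nu_2,\\
|\pt u^*|&\les B^*_0, & \|\nabla u^*\|^2&\les B^*_1, & \Delta u^*&\ges B^*_2,\\
|\pt u_\theta|&\les\hB_0, & \|\nabla u_\theta\|^2&\les\hB_1, & \Delta u_\theta&\ges\hB_2 .
\end{aligned}
\]
The spatial bounds enter only through
\begin{equation}\label{eq:B}
B:=(B^\nu_1+B^\nu_2)-\tfrac12(B^*_2+\hB_2)+\tfrac14(B^\nu_1+2B^*_1+2\hB_1).
\end{equation}

\begin{theorem}[Theorem 2 in \citet{shi2024}]\label{thm:pinn}
Let Assumptions \ref{as:boundary}--\ref{as:smooth} hold.
Take $\eps>0$ and any $C_1\ges1/\eps+\max\{m_1B,M_1B\}$.
Put $C_2:=2\sqrt2\,(\hB_0^2+B_0^{*2})^{1/2}$ and $C_5:=\max\{C_1+B_0^\nu,0\}$.
Then, for all $t\in[0,T]$,
\begin{align}
\|e_t\|^2_{L^2(\Omega;\nu_t)}&\les\eps\LP(t;C_1),\label{eq:value}\\
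m_1\|\nabla e_t\|^2_{L^2(\Omega;\nu_t)}&\les\eps\|r_t\|^2_{L^2(\Omega;\nu_t)}+\eps C_5\LP(t;C_1)+C_2\sqrt{\eps\LP(t;C_1)}.\label{eq:gradient}
\end{align}
\end{theorem}

The proof is in Appendix \ref{app:pinn}.

\begin{remark}
The choice $C_1=1/\eps+M_1\max\{B,0\}$ gives the original statement, whose constant $C_3$ is $\eps C_5$.
The explicit $C_1(\eps)$ in the appendix of \citet{shi2024} is also admissible.
Indeed, it is $1/\eps$ plus the three summands of $g^2B$ from \eqref{eq:B}, each maximized separately over $g^2\in[m_1,M_1]$.
The positive part in $C_5$ records a sign condition implicit in the original proof, whose last step multiplies \eqref{eq:value} by $C_1+B_0^\nu$.
\end{remark}

\subsection{Convergence of the Sampler}

From here on, the forward process is \eqref{eq:ou}, so that $m_1=M_1=1$. Fix $\delta>0$.

\begin{assumption}\label{as:target}
The target has a density $\pi\in\mathcal{C}^2(\bR^d)$, its score $\nabla\log\pi$ is $K$-Lipschitz on $\bR^d$, and $M_2:=\bE_\pi\|\x\|^2<\infty$.
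\end{assumption}

\begin{assumption}\label{as:tail}
The domain is chosen so that $\int_{\Omega^c}\pi_t\|\nabla\log\pi_t\|^2\rd\x\les\delta$ for all $t\in[0,T]$.
\end{assumption}

\begin{assumption}\label{as:ratio}
For each $t\in[0,T]$, there is $R_t\ges0$ with $\pi_t\les R_t\nu_t$ on $\Omega$.
\end{assumption}

Step sizes are measured against the function
\[
w(t):=\min\{\max\{t,1/(4K)\},1\}.
\]
The main theorem, proved in Appendix \ref{app:main}, is the following.

\begin{theorem}[Theorem 3 in \citet{shi2024}, strengthened]\label{thm:main}
Let $T\ges1$ and $K\ges2$, and let Assumptions \ref{as:boundary}--\ref{as:ratio} hold.
Take $\eps,C_1,C_2,C_5$ as in Theorem \ref{thm:pinn}.
Suppose that $h_k\les h\,w(t_k)$ for all $k$, where $0<h\les1/2$, and that
\begin{equation}\label{eq:loss}
\eps\sum_{k=1}^Nh_kR_{t_k}\|r_{t_k}\|^2_{L^2(\Omega;\nu_{t_k})}\les\delta_1,\qquad
\eps\sum_{k=1}^Nh_kR_{t_k}\LP(t_k;C_1)\les\delta_2 .
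\end{equation}
Then
\begin{equation}\label{eq:main}
\begin{aligned}
\KL(\pi\|\widehat\pi_T)\les{}&\tfrac12(d+M_2)\re^{-T}+9dh\big(T+\log(4K)\big)\\
&+2\bigg(T\delta+\delta_1+C_5\delta_2+C_2\Big(\delta_2\sum_{k=1}^Nh_kR_{t_k}\Big)^{1/2}\bigg).
\end{aligned}
\end{equation}
\end{theorem}

\begin{remark}
The original theorem takes $h_k=h\,w(t_k)$ with $h\les1/(\alpha d)$ for a universal $\alpha\ges2$.
It asserts \eqref{eq:main} up to a universal factor, with $d^2h(\log K+T)$ as the second term.
Since $\log(4K)\les3\log K$, Theorem \ref{thm:main} implies it with $\alpha=2$.
\end{remark}

\subsection{Comparison between Different Proofs}

For Theorem \ref{thm:pinn}, the original proof expands the derivative of the energy into six integrals and treats them by four integrations by parts.
Here the terms stay together in one linear operator, and the constant $B$ is read off from its adjoint.
The same computation covers uniformly sampled collocation points (Remark \ref{rem:variants}), which originally had a separate proof.

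The larger saving is in Theorem \ref{thm:main}.
The result of \citet{chen2023} used in the original proof rests on a differential inequality for KL divergence along interpolating diffusions, a high-probability bound on $\nabla^2\log\pi_t$, a change of measure, and a Lipschitz estimate for $\nabla\log\pi_t$ at small times.
Lemmas \ref{lem:score} and \ref{lem:step} replace all four.

The later proofs of \citet{benton2024} and \citet{conforti2025} use time reversal of diffusions, Girsanov's theorem and It\^o calculus for the score.
The former stops the sampler early, and the latter uses an integrator that freezes the score relative to the Gaussian.
\citet{reeves2025} avoid stochastic calculus, but they treat a different update and a Gaussian smoothing of the target.
They pass through mutual information and its integral representation over noise levels.
Our argument applies directly to \eqref{eq:sampler} and to $\pi$ itself, and it uses the forward process only at the grid times.

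\section{Conclusion}

We gave a short proof of the convergence guarantee for DPS.
One adjoint identity converts the PINN residual into score error, and one Gaussian inequality per step converts score error into KL divergence.
The smoothness of the target is used only to bound its Fisher information.
Appendix \ref{app:limits} describes what the result does not address.

\appendix

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:pinn}}\label{app:pinn}

\begin{proof}[Proof of Theorem \ref{thm:pinn}]
Write $E(t):=\|e_t\|^2_{L^2(\Omega;\nu_t)}$ and $D(t):=\|\nabla e_t\|^2_{L^2(\Omega;\nu_t)}$.
With $\bar u:=(u_\theta+u^*)/2$ and $\bm b:=g^2\nabla\bar u-\bmf$, define
\[
\cA\phi:=\tfrac12g^2\Delta\phi+\bm b\cdot\nabla\phi,\qquad
\cA^*\nu:=\tfrac12g^2\Delta\nu-\nabla\cdot(\bm b\nu).
\]
Since $\|\nabla u_\theta\|^2-\|\nabla u^*\|^2=2\nabla\bar u\cdot\nabla e$, the error solves the linear equation $\pt e=\cA e+r$. Hence
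\[
\pt(e^2)+g^2\|\nabla e\|^2=\cA(e^2)+2er .
\]
The expression $\nu\cA\phi-\phi\cA^*\nu$ is the divergence of $\frac12g^2(\nu\nabla\phi-\phi\nabla\nu)+\phi\nu\bm b$.
For $\phi=e^2$, this field vanishes on $\partial\Omega$ by Assumption \ref{as:boundary}.
Integrating the last display against $\nu$ therefore gives
\begin{equation}\label{eq:identity}
E'+g^2D=\int_\Omega e^2\,(\pt\nu+\cA^*\nu)\rd\x+2\int_\Omega er\,\nu\rd\x .
\end{equation}
Because $\nu$ solves \eqref{eq:fpe}, the drift $\bmf$ cancels:
\begin{equation}\label{eq:adjoint}
\begin{aligned}
\pt\nu+\cA^*\nu&=g^2\big(\Delta\nu-\nabla\cdot(\nu\nabla\bar u)\big)\\
&=g^2\big(\|\nabla\log\nu\|^2+\Delta\log\nu-\Delta\bar u-\nabla\log\nu\cdot\nabla\bar u\big)\nu\les g^2B\nu .
\end{aligned}
\end{equation}
Here we used $-\nabla\log\nu\cdot\nabla\bar u\les\frac14\|\nabla\log\nu\|^2+\|\nabla\bar u\|^2$ and $\|\nabla\bar u\|^2\les\frac12(B_1^*+\hB_1)$.
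With $2er\les e^2/\eps+\eps r^2$, we obtain
\begin{equation}\label{eq:energy}
E'+m_1D\les C_1E+\eps\|r_t\|^2_{L^2(\Omega;\nu_t)} .
\end{equation}
Drop $m_1D$, multiply by $\re^{-C_1t}$ and integrate. Since $E(0)=0$ by \eqref{eq:init}, this proves \eqref{eq:value}.

Next, the Cauchy-Schwarz inequality and $\nu_t(\Omega)\les1$ give
\[
-E'=-\int_\Omega\big(e^2\,\pt\log\nu+2e\,\pt e\big)\nu\rd\x\les B_0^\nu E+2(\hB_0+B_0^*)\sqrt E\les B_0^\nu E+C_2\sqrt E .
\]
Thus \eqref{eq:energy} yields $m_1D\les\eps\|r_t\|^2_{L^2(\Omega;\nu_t)}+C_5E+C_2\sqrt E$, and \eqref{eq:gradient} follows from \eqref{eq:value}.
\end{proof}

\begin{remark}\label{rem:variants}
Two variants considered by \citet{shi2024} need no further work.
If $D\ges\lambda E$ on $[0,T]$, keeping $m_1D$ in \eqref{eq:energy} replaces $\LP(t;C_1)$ by $\LP(t;C_1-m_1\lambda)$ in both bounds.
If $\nu$ is instead the uniform probability density on $\Omega$, then \eqref{eq:identity} still holds and \eqref{eq:adjoint} becomes $\pt\nu+\cA^*\nu=(\nabla\cdot\bmf-g^2\Delta\bar u)\nu$.
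Both bounds then hold with $B_0^\nu=0$ and any $C_1\ges1/\eps+\sup(\nabla\cdot\bmf-g^2\Delta\bar u)$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

We first prove two standard properties of the score. We then bound the error of one step, and finally sum over the steps.

\paragraph{Notations.}
Along the forward process with $\x_0\sim\pi$, put
\[
\bS_t:=\nabla\log\pi_t(\x_t),\qquad J(t):=\bE\|\bS_t\|^2,\qquad \cE_k:=\bE\|\bS_{t_k}-\bs_{t_k}(\x_{t_k})\|^2 .
\]
We abbreviate $J_k:=J(t_k)$ and $w_k:=w(t_k)$.
Let $P_k(\cdot|\y)$ be the law of $\x_{t_{k-1}}$ given $\x_{t_k}=\y$, and let $Q_k(\cdot|\y)$ be the law of $\y_{k-1}$ given $\y_k=\y$.

\begin{lemma}\label{lem:score}
For $0\les s<t$, we have $\bE[\bS_s\,|\,\x_t]=\re^{-(t-s)/2}\bS_t$.
Moreover, $w(t)J(t)\les2d$ for all $t\ges0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:score}]
By Assumption \ref{as:target},
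\[
\pi(\x+\z)\ges\pi(\x)\exp\big(\z\cdot\nabla\log\pi(\x)-K\|\z\|^2/2\big).
\]
Integrating in $\x$ and averaging over $\pm\z$ gives
\[
\re^{K\|\z\|^2/2}\ges\bE\cosh(\z\cdot\bS_0)\ges1+\tfrac12\bE(\z\cdot\bS_0)^2 .
\]
Letting $\z\to\bm0$ along each coordinate axis shows that $J(0)\les Kd$.

Now suppose that $J(s)<\infty$, so that $\nabla\pi_s$ is integrable.
In the notation of \eqref{eq:ou}, the density of $\x_t/a$ is $\pi_s*\cN(\bm0,\tau\bm I_d)$, and its score at $\x_t/a$ is $a\bS_t$.
The gradient of this convolution may be placed on either factor, which gives
\begin{equation}\label{eq:projection}
a\bS_t=\bE[\bS_s\,|\,\x_t]=-\tau^{-1/2}\,\bE[\bxi\,|\,\x_t].
\end{equation}
Taking $s=0$ and applying Jensen's inequality to each expression, we get
\[
J(t)\les\re^tKd\qquad\text{and}\qquad J(t)\les\frac{d}{1-\re^{-t}} .
\]
In particular, $J$ is finite everywhere, so \eqref{eq:projection} holds for all $s<t$.
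For $t\les1/(4K)$, the first bound gives $w(t)J(t)\les\re^td/4\les2d$.
For larger $t$, the second bound suffices, because $w(t)=\min\{t,1\}\les2(1-\re^{-t})$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $G_k:=J_{k-1}-J_k+2h_kJ_k$. Then $G_k\ges0$ and
\[
\bE\KL\big(P_k(\cdot|\x_{t_k})\,\|\,Q_k(\cdot|\x_{t_k})\big)\les h_k(G_k+2\cE_k).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Put $a:=\re^{-h_k/2}$, $\tau:=\re^{h_k}-1$ and $c:=2a/(1+a)\in[a,1]$.
Then $\tau c=2(\re^{h_k/2}-1)$, so \eqref{eq:sampler} says that $Q_k(\cdot|\y)=\cN(\y/a+\tau c\,\bs_{t_k}(\y),\tau\bm I_d)$.
Together with Bayes' rule for \eqref{eq:ou}, this shows that, as functions of $\x$,
\[
P_k(\x|\y)\propto\pi_{t_{k-1}}(\x)\,\re^{-\|\x-\y/a\|^2/(2\tau)},\qquad
Q_k(\x|\y)\propto\re^{c\,\bs_{t_k}(\y)\cdot\x}\,\re^{-\|\x-\y/a\|^2/(2\tau)} .
\]
The Gaussian factors cancel in the ratio, so $\nabla_{\x}\log(P_k/Q_k)=\nabla\log\pi_{t_{k-1}}(\x)-c\,\bs_{t_k}(\y)$.
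Apply \eqref{eq:lsi} for each $\y$ and average over $\y=\x_{t_k}$:
\begin{equation}\label{eq:key}
\begin{aligned}
\bE\KL\big(P_k(\cdot|\x_{t_k})\,\|\,Q_k(\cdot|\x_{t_k})\big)
&\les\frac\tau2\,\bE\|\bS_{t_{k-1}}-c\,\bs_{t_k}(\x_{t_k})\|^2\\
&=\frac\tau2\Big(J_{k-1}-a^2J_k+\bE\|a\bS_{t_k}-c\,\bs_{t_k}(\x_{t_k})\|^2\Big).
\end{aligned}
\end{equation}
The equality is Pythagoras' theorem, since $a\bS_{t_k}=\bE[\bS_{t_{k-1}}|\,\x_{t_k}]$ by Lemma \ref{lem:score}.
For the same reason, $J_{k-1}-a^2J_k\ges0$.

Since $c\les1$ and $0\les c-a\les1-a\les h_k/2$, the last expectation in \eqref{eq:key} is at most
\[
2c^2\cE_k+2(c-a)^2J_k\les2\cE_k+\tfrac12h_k^2J_k .
\]
Finally, $a^2\ges1-h_k$ and $h_k\les1/2$ give
\[
0\les J_{k-1}-a^2J_k+\tfrac12h_k^2J_k\les G_k\qquad\text{and}\qquad\tau/2\les h_k .
\]
Substituting these into \eqref{eq:key} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
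Apply \eqref{eq:chain} at each of the $N$ steps.
By Lemma \ref{lem:step} and $h_k\les hw_k$,
\begin{equation}\label{eq:three}
\KL(\pi\|\widehat\pi_T)\les\KL\big(\pi_T\|\cN(\bm0,\bm I_d)\big)+h\sum_{k=1}^Nw_kG_k+2\sum_{k=1}^Nh_k\cE_k .
\end{equation}
We bound the three terms in turn.

\emph{Initialization.}
Given $\x_0$, the law of $\x_T$ is $\cN(\re^{-T/2}\x_0,(1-\re^{-T})\bm I_d)$.
Use \eqref{eq:chain} with $p=q=\pi$, with this kernel as $P$, and with $Q\equiv\cN(\bm0,\bm I_d)$.
Since $-\log(1-v)\les2v$ for $0\les v\les1/2$, and $T\ges1$,
\begin{equation}\label{eq:first}
\KL\big(\pi_T\|\cN(\bm0,\bm I_d)\big)\les\tfrac12\big(M_2\re^{-T}-d\re^{-T}-d\log(1-\re^{-T})\big)\les\tfrac12(d+M_2)\re^{-T}.
\end{equation}

\emph{Discretization.}
The function $w$ is nondecreasing, $1$-Lipschitz and at most $1$.
Thus $0\les w_k-w_{k-1}\les h_k\les w_k/2$, and Lemma \ref{lem:score} gives $J_{k-1}\les4d/w_k$ and $w_kJ_k\les2d\les2d/w_k$. Therefore
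\[
\begin{aligned}
w_kG_k&=w_{k-1}J_{k-1}-w_kJ_k+(w_k-w_{k-1})J_{k-1}+2h_kw_kJ_k\\
&\les w_{k-1}J_{k-1}-w_kJ_k+8d\,h_k/w_k .
\end{aligned}
\]
The differences telescope, and $\sum_kh_k/w_k\les\int_0^T\mathrm{d}t/w(t)=T+\log(4K)$.
Since $T+\log(4K)\ges2$,
\begin{equation}\label{eq:second}
\sum_{k=1}^Nw_kG_k\les2d+8d\big(T+\log(4K)\big)\les9d\big(T+\log(4K)\big).
\end{equation}

\emph{Score error.}
Outside $\Omega$ we have $\bs_t=\bm0$, and inside $\Omega$ we have $\bs_t-\nabla\log\pi_t=\nabla e_t$.
Assumptions \ref{as:tail} and \ref{as:ratio} thus give $\cE_k\les\delta+R_{t_k}\|\nabla e_{t_k}\|^2_{L^2(\Omega;\nu_{t_k})}$.
By \eqref{eq:gradient}, \eqref{eq:loss} and the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:third}
\begin{aligned}
\sum_{k=1}^Nh_k\cE_k&\les T\delta+\delta_1+C_5\delta_2+C_2\sum_{k=1}^Nh_kR_{t_k}\sqrt{\eps\LP(t_k;C_1)}\\
&\les T\delta+\delta_1+C_5\delta_2+C_2\Big(\delta_2\sum_{k=1}^Nh_kR_{t_k}\Big)^{1/2}.
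\end{aligned}
\end{equation}
Substituting \eqref{eq:first}, \eqref{eq:second} and \eqref{eq:third} into \eqref{eq:three} gives \eqref{eq:main}.
\end{proof}

\section{Limitations}\label{app:limits}

The hypotheses on the network are those of \citet{shi2024}, and we have not weakened them.
The network must match the exact log-density on $\partial\Omega$, and the constants depend on its derivatives.
The ratios $R_t$ can be large when the collocation points miss a mode.
As in the original work, the theorem bounds the sampling error in terms of the residual and does not assert that training makes the residual small.

\end{document}
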